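# On a Direct Route to Minimax Regret in Repeated Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Schlag's theorem on minimax regret rules and worst case priors in discounted multi-armed bandits with bounded payoffs. A rule that minimizes the integral of a power of its regret is Bayesian optimal under the prior proportional to the next lower power. Letting the power grow yields the minimax regret rule and the worst case prior together, with no minimax, fixed point or separation theorem. We also specify how a linear rule is to be played, and show by example that the theorem needs this.

JEL classification: D81, D83.

## 1 Introduction

Anyone who chooses repeatedly among actions with unknown payoffs must trade present earnings against learning. A Bayesian resolves the trade-off with a prior. A decision maker without a prior can follow the minimax tradition of Wald (1950) and guard against *regret*, the shortfall of his payoff from what the best action would have earned.

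The main theorem of Schlag (2003, Proposition 1) joins the two approaches for multi-armed bandits with payoffs in $[0,1]$. Minimax regret is attained by behavior that is *symmetric* in the actions and *linear* in the payoffs. Some *worst case prior*, one that maximizes the regret of a Bayesian, is symmetric and involves only the payoffs 0 and 1. Minimax regret rules and worst case priors form exactly the saddle points of expected regret.

The existing proof starts from Berry and Fristedt (1985), who treat two arms with binary payoffs by finding an equilibrium of an infinite game against nature. Schlag imports this equilibrium and a positive lower bound on its value. He then symmetrizes each player's strategy, passes to more arms and more payoffs, and converts a symmetric lottery over rules into a lottery over symmetric rules. The closest later results also rest on a general minimax theorem. Lattimore and Szepesvári (2019) apply that of Sion (1958) to a space of lotteries over policies, and Buening et al. (2023) apply von Neumann's to finitely many environments. Both results assume a finite horizon, and neither contains Schlag's theorem.

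We replace the game by a one-person problem. Take a rule that minimizes the integral of the $(n+1)$-st power of regret over all vectors of success probabilities. The first order condition says that this rule is Bayesian optimal under the prior whose density is proportional to the $n$-th power of its own regret. A limit point of these rules and priors is the desired pair. Thus one derivative takes the place of the equilibrium theorem, and lotteries over rules need no topology. The prior inherits its symmetry from the rule. Positivity of the value is read off from the first round. The outcome is a single symmetric linear rule, so no conversion remains to be done.

Several ingredients are borrowed. The reduction to binary payoffs is Schlag's, and we implement it as Agrawal and Goyal (2012) do for Thompson sampling. The formula for mixing rules is that of Kuhn (1953), written with the weights of the sequence form (von Stengel, 1996). Averaging over relabelings is classical (Blackwell and Girshick, 1954). Approaching a smallest maximum through high powers goes back to Pólya (1913) in approximation theory. Nearest in method are Nikaidô (1959) and Calder (2025), who derive a minimax theorem by minimizing an integral penalty. Calder integrates over the strategies of both players, while we integrate only over a cube of success probabilities.

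One definition needs care. A linear rule treats a payoff $x$ as a success with probability $x$. We toss this coin once and keep the result. Schlag's formula for linear rules can also be read as tossing all coins again in every round, but under that reading his theorem is false.

Sections two and three fix the model and the criteria. Section four states and proves the theorem. Section five gives the counterexample for the other reading.

## 2 Decision Problems and Linear Rules

Write $\Delta Y$ for the probability measures on $Y$, and fix a finite set $W$ of at least two actions. A *decision problem* $D$ assigns to each action $i$ a payoff distribution $P_i\in\Delta[0,1]$, with mean $\pi_i(D)$. The set $\mathcal D$ of decision problems carries the Borel sets of the weak topology, and a *prior* is an element of $\Delta\mathcal D$. A problem is *Bernoulli* if its payoffs lie in $\{0,1\}$. We identify such a problem with its vector of means $\pi$, so the Bernoulli problems form the cube $\mathcal D_0=[0,1]^W$.

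In round $m$ the decision maker chooses an action $a_m$ and observes a payoff $x_m$, a new independent draw from $P_{a_m}$. A *behavioral rule* maps each history $(a_1,x_1,\dots,a_m,x_m)$, $m\ge0$, to a distribution of the next action. A *rule* $\phi$ draws a private seed $\omega$ before play and then follows a behavioral rule $\phi_\omega$, which is jointly measurable in seed and history. All randomization can be moved into the seed, so these are the lotteries over deterministic rules. We keep Schlag's symbol $\Delta\mathcal F$ for them.

Let $H_m=(W\times\{0,1\})^m$ and $H=\bigcup_{m\ge0}H_m$. A *table* is a map $f:H\to\Delta W$. The *linear rule* with table $f$ replaces each payoff $x_k$ by a coin toss $y_k$ and applies $f$ to the *record* $(a_1,y_1,\dots,a_m,y_m)$. Formally, the seed consists of independent uniform variables $u_k\in(0,1)$, and $y_k=\mathbf 1\{u_k<x_k\}$. Averaged over the seed, the prescription at any fixed history is

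$$
\sum_{y\in\{0,1\}^m}\ \prod_{k=1}^m\big(y_kx_k+(1-y_k)(1-x_k)\big)\ f(a_1,y_1,\dots,a_m,y_m), \tag{1}
$$

which is Schlag's formula. We identify a linear rule with its table and write $\mathcal F^L$ for the set of tables. In Bernoulli problems every rule acts as a lottery over tables, namely the restrictions of the $\phi_\omega$ to $H$.

For a permutation $\iota$ of $W$, let $\iota h$ be the history $h$ with each action $a$ replaced by $\iota(a)$. Define $f^\iota(h)_i=f(\iota h)_{\iota(i)}$, and let $D^\iota$ give action $i$ the distribution $P_{\iota(i)}$. A table or a prior is *symmetric* if all these relabelings leave it unchanged. The symmetric tables form $\mathcal F^L_p$, the lotteries over them form $\Delta\mathcal F^L_p$, and the symmetric priors on $\mathcal D_0$ form $\Delta_p\mathcal D_0$.¹

¹ Schlag calls the members of $\mathcal F^L$ deterministic, but symmetry forces a uniform choice among untried actions, so we let tables randomize. Allowing only this forced randomization would not change the theorem. One can draw in advance, independently for each history up to relabeling, either an action already tried or the instruction to choose an untried one uniformly.

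## 3 Selection Criteria

Fix a discount factor $\delta\in(0,1)$. The *regret* of the rule $\phi$ in the problem $D$ is

$$
L_\phi(D)=(1-\delta)\sum_{m=1}^\infty\delta^{m-1}\,E_{\phi,D}\Big[\max_i\pi_i(D)-\pi_{a_m}(D)\Big]\in[0,1].
$$

For a prior $Q$ put $L_\phi(Q)=\int L_\phi(D)\,dQ(D)$. A rule is *Bayesian optimal* under $Q$ if it minimizes $L_\phi(Q)$. A rule *attains minimax regret* if it minimizes $\sup_DL_\phi(D)=\sup_QL_\phi(Q)$, and this minimum is the *value of minimax regret*. A *worst case prior* maximizes $\inf_\phi L_\phi(Q)$. In these definitions $\phi$, $D$ and $Q$ range over all of $\Delta\mathcal F$, $\mathcal D$ and $\Delta\mathcal D$.

## 4 The General Result

**Proposition 1** (Schlag, 2003) *(i) Some rule in $\Delta\mathcal F_p^L$, in fact a single $f\in\mathcal F^L_p$, attains minimax regret. Some prior in $\Delta_p\mathcal D_0$ is a worst case prior. The value of minimax regret is at least $(1-\delta)(1-1/|W|)>0$.*

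*(ii) Let $\phi^*\in\Delta\mathcal F^L_p$ and $Q^*\in\Delta_p\mathcal D_0$. Then $\phi^*$ attains minimax regret and $Q^*$ is a worst case prior exactly when*

$$
L_{\phi^*}(Q)\le L_{\phi^*}(Q^*)\le L_\phi(Q^*) \tag{2}
$$

*holds for all $\phi\in\Delta\mathcal F^L_p$ and $Q\in\Delta_p\mathcal D_0$.*

*(iii) For arbitrary $\phi^*\in\Delta\mathcal F$ and $Q^*\in\Delta\mathcal D$ the same equivalence holds, with (2) required for all $\phi\in\Delta\mathcal F$ and $Q\in\Delta\mathcal D$.*

By (iii), each minimax regret rule is Bayesian optimal under each worst case prior.

Below, unmarked integrals and the norms $\|\ell\|_k=(\int|\ell|^k)^{1/k}$ refer to Lebesgue measure on the cube $\mathcal D_0$. Beyond elementary integration we use three textbook facts.

- A countable product of simplices is compact and metrizable. This applies to $\mathcal F^L$ under pointwise convergence.
- Every sequence of probability measures on a cube has a weakly convergent subsequence.
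- For continuous $\ell\ge0$, the norm $\|\ell\|_k$ is nondecreasing in $k$ and tends to $\max\ell$.

**Proof.** *Step 1: Regret of a table.* For $h=(a_1,y_1,\dots,a_m,y_m)\in H_m$ let

$$
w_f(h)=\prod_{k=1}^m f(a_1,y_1,\dots,a_{k-1},y_{k-1})_{a_k},\qquad
p_\pi(h)=\prod_{k=1}^m\big(y_k\pi_{a_k}+(1-y_k)(1-\pi_{a_k})\big).
$$

Let $D$ be any problem with means $\pi$. Given the earlier record and $a_k$, the coin $y_k$ shows 1 with probability $\int x\,dP_{a_k}(x)=\pi_{a_k}$. So the linear rule $f$ produces the record $h$ with probability $w_f(h)p_\pi(h)$, and

$$
L_f(D)=L_f(\pi)=(1-\delta)\sum_{m=1}^\infty\delta^{m-1}\sum_{h\in H_m}w_f(h)\,p_\pi(h)\,\big(\max_i\pi_i-\pi_{a_m}\big). \tag{3}
$$

Each inner sum is continuous in $(f,\pi)$ and lies in $[0,1]$. The series therefore converges uniformly, and $L_f(\pi)$ is continuous in $(f,\pi)$. Relabeling in (3) gives $L_{f^\iota}(\pi^\iota)=L_f(\pi)$.

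*Step 2: Mixing tables.* Given finitely many tables $f_j$ and probabilities $\lambda_j$ summing to one, define

$$
g(h)=\frac{\sum_j\lambda_j\,w_{f_j}(h)\,f_j(h)}{\sum_j\lambda_j\,w_{f_j}(h)},
$$

with $g(h)$ uniform when the denominator vanishes. Induction on the length of $h$ gives $w_g=\sum_j\lambda_jw_{f_j}$. Hence $L_g=\sum_j\lambda_jL_{f_j}$ by (3).

Let $\bar f$ be the table obtained in this way from the $f^\iota$ with equal probabilities. It is symmetric, since relabeling only reorders the two sums. Moreover

$$
L_{\bar f}(\pi)=\frac1{|W|!}\sum_\iota L_f(\pi^\iota). \tag{4}
$$

*Step 3: The rule and the prior.* For $n\ge1$ choose a table $f_n$ that minimizes $\|L_f\|_{n+1}$. It exists by compactness and continuity. By (4) and the triangle inequality, passing from $f$ to $\bar f$ does not raise this norm, so we take $f_n$ symmetric.

A symmetric table chooses uniformly in round one. Its regret at $\pi=(1,0,\dots,0)$ is therefore at least $c=(1-\delta)(1-1/|W|)$. Thus $\ell=L_{f_n}$ is continuous, nonnegative, symmetric and not identically zero on the cube. So $\ell^n/\int\ell^n$ is the density of a prior $Q_n\in\Delta_p\mathcal D_0$.

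Let $g$ be any table. By Step 2, $(1-t)\ell+tL_g$ is the regret of a table for each $t\in[0,1]$. The polynomial $t\mapsto\int((1-t)\ell+tL_g)^{n+1}$ is therefore minimized over $[0,1]$ at $t=0$. Its derivative there is nonnegative, that is, $\int\ell^nL_g\ge\int\ell^{n+1}$. Consequently, for $k\le n$,

$$
L_g(Q_n)\ \ge\ \frac{\|\ell\|_{n+1}^{n+1}}{\|\ell\|_n^n}\ \ge\ \|\ell\|_{n+1}\ \ge\ \|L_{f_n}\|_k. \tag{5}
$$

Pass to a subsequence along which $f_n\to f^\circ$ pointwise and $Q_n\to Q^\circ$ weakly. Both limits are symmetric. Letting $n\to\infty$ and then $k\to\infty$ in (5) gives

$$
L_g(Q^\circ)\ \ge\ v:=\max_\pi L_{f^\circ}(\pi)\ \ge\ c\qquad\text{for every table }g.
$$

Under $Q^\circ$ every rule acts as a lottery over tables, so this bound holds for all rules. By (3), $L_{f^\circ}(D)\le v$ for all $D\in\mathcal D$. Hence

$$
L_{f^\circ}(Q)\le v\le L_\phi(Q^\circ)\qquad\text{for all }\phi\in\Delta\mathcal F,\ Q\in\Delta\mathcal D. \tag{6}
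$$

*Step 4: The three statements.* By (6), every pair $(\phi^*,Q^*)$ satisfies

$$
\inf_\phi L_\phi(Q^*)\ \le\ v\ \le\ \sup_QL_{\phi^*}(Q), \tag{7}
$$

and both inequalities are equalities for $(f^\circ,Q^\circ)$. This proves (i). It also shows that $\phi^*$ attains minimax regret and $Q^*$ is a worst case prior exactly when the outer terms of (7) coincide. Since $L_{\phi^*}(Q^*)$ lies between these terms, they coincide exactly when (2) holds for all $\phi$ and $Q$. This proves (iii).

For (ii) it remains to see that, when $\phi^*\in\Delta\mathcal F^L_p$ and $Q^*\in\Delta_p\mathcal D_0$, the restricted form of (2) implies the unrestricted one. Given $D$ with means $\pi$, let $Q\in\Delta_p\mathcal D_0$ be the distribution of $\pi^\iota$ for uniformly drawn $\iota$. By Step 1,

$$L_{\phi^*}(D)=L_{\phi^*}(Q)\le L_{\phi^*}(Q^*).$$

Given a table $g$, (4) and the symmetry of $Q^*$ yield

$$L_g(Q^*)=L_{\bar g}(Q^*)\ge L_{\phi^*}(Q^*).$$

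Averaging over $D$ and over $g$ gives (2) for all priors and all rules. ■

## 5 Tossing again in two-armed bandits

Suppose instead that (1) is played as a behavioral rule in the usual way, independently across rounds. This amounts to *redrawing* all coins $y_1,\dots,y_m$ before each choice. Nothing changes in Bernoulli problems. In other problems the probability of a sequence of actions is a product of several expressions (1), and can involve higher moments of the payoffs. Schlag's proof uses the claim that a linear rule has the same maximal regret on $\mathcal D$ as on $\mathcal D_0$. Redrawing can destroy this property, and the theorem with it.

**Proposition 2** *Let $W=\{a,b\}$ and $\delta=\sqrt2-1$. If linear rules redraw their coins, then the 'if' part of Proposition 1(ii) is false.*

The example modifies the rule of Robbins (1952), which Schlag shows to attain minimax regret at this discount factor. We include the calculation.

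**Proof.** Let $f$ be the table that starts uniformly, stays after a success and switches after a failure. By symmetry assume $\alpha:=1-\pi_a\le\beta:=1-\pi_b$. The probability $q_m$ of choosing $b$ in round $m$ satisfies $q_1=\frac12$ and

$$
q_{m+1}=\alpha+(1-\alpha-\beta)q_m. \tag{8}
$$

Summing with the discount weights gives

$$
L_f(\pi)=\frac{(\beta-\alpha)(1-\delta+2\delta\alpha)}{2(1-\delta+\delta\alpha+\delta\beta)}.
$$

This increases in $\beta$. Since $\delta^2+2\delta=1$, its value at $\beta=1$ is $\frac{1-\delta}2-\frac{\delta\alpha^2}{1+\delta\alpha}$. So $f$ has regret at most $\frac{1-\delta}2$ in every problem. This holds under either reading, as $f$ consults only the latest coin. Let $Q_0$ give equal weight to the Bernoulli problems $(1,0)$ and $(0,1)$. Under $Q_0$ every rule incurs regret $\frac{1-\delta}2$ in round one alone.

Let $g$ agree with $f$, except that it switches after the two records $(a,0,a,1)$ and $(b,0,b,1)$. The table $g$ is symmetric and never reaches these records in a Bernoulli problem. Hence $(g,Q_0)$ satisfies the inequalities in Proposition 1(ii).

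Now let $a$ pay $1-\alpha\in(0,1)$ for sure, let $b$ pay 0, and let $g$ redraw its coins. The first two choices are $a,a$ with probability $(1-\alpha)/2$, and are never $b,b$. After $a,a$ the redrawn coins show $(0,1)$ with probability $\alpha(1-\alpha)$. So $q_3$ is larger than under $f$ by $\eta=\alpha(1-\alpha)^2/2$. Recursion (8), with $\beta=1$, still holds for $m\ne2$, so $q_{3+j}$ changes by $(-\alpha)^j\eta$ for all $j\geq0$. The regret of $g$ is therefore

$$
\frac{1-\delta}2+\frac{\delta\alpha}{1+\delta\alpha}\left(\frac{\delta(1-\delta)(1-\alpha)^3}2-\alpha\right).
$$

For small $\alpha>0$ this exceeds $\frac{1-\delta}2$, so $g$ does not attain minimax regret. ■

Part (iii) of Proposition 1, the 'only if' part of (ii), the worst case prior and the bound on the value hold under both readings. We do not know whether minimax regret can always be attained by a lottery over symmetric linear rules that redraw their coins. When each coin is tossed once, all three parts hold in full.
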